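# Sharp convergence rates of parametric probabilistic manifold decomposition: the cost of the linear rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric probabilistic manifold decomposition (PPMD) removes $r$ linear modes from a parametric solution, describes the residual by spectral coordinates built on its geodesic distance, and regresses all coordinates on the parameter. The existing analysis assumes that the spectral coordinates are regular functions of the parameter. We ask how that regularity depends on $r$, and hence whether a larger linear part helps.

For analytic dependence on one parameter, a larger linear part can do great harm, even when the basis, the spectral coordinates and the lifting are exact. The cause is the complex zeros of the squared speed of the residual. For every nondegenerate analytic family on a short parameter interval of length $2h$, we compute the exact exponential rate in the regression degree $n$. It is of order $h$ at every rank $r\ge1$, while it stays bounded below at $r=0$. On a fixed interval, for families with Chebyshev coefficient functions and singular value ratios tending to $e^{-\gamma}$, the error is $\exp[-(1+o(1))(\gamma r+\pi n/(2r^2\sinh\gamma))]$ as $r\to\infty$, uniformly in $n\ge r$. Convergence is therefore geometric at $r=0$ and at $r=n$, but only cube-root exponential at the worst rank in between.

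## 1. Introduction

Design and uncertainty studies of parametrized flows need a cheap surrogate for the map from parameters to solution trajectories. For many partial differential equations this map is analytic [7]. With one parameter, polynomial regression of degree $n$ then converges geometrically. Proper orthogonal decomposition (POD) [5] preserves this rate, because its coefficients are linear functionals of the solution.

Manifold methods such as Isomap [22] and diffusion maps [8] replace linear coefficients by coordinates derived from distances between snapshots. Guo and Xiao combine the two approaches in probabilistic manifold decomposition [12] and its parametric version PPMD [13]. They subtract the first $r$ POD modes, compute diffusion coordinates from the geodesic distance between residuals, and lift these coordinates back to the residual space.

In [14] they bound the PPMD error by a sum of component errors. The map from the parameter to the spectral coordinates is assumed there to satisfy a source condition or a Sobolev bound. In their cylinder experiment this map is the weak component. Substituting reference spectral coordinates removes 81% of the mean error, while substituting reference linear coordinates removes 2%.

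This paper asks what the subtraction of POD modes does to that map. The subtraction makes the residual smaller, so one might expect the error to fall as $r$ grows. However, the residual is typically dominated by one fixed vector times an oscillating scalar. It runs back and forth near a segment and turns in hairpins. At each hairpin its arclength has branch points close to the real parameter interval, and the spectral coordinates inherit them. We obtain four results.

First, a zero of odd order of the squared residual speed limits the analyticity of the spectral coordinates at every bandwidth. Under an explicit condition, the nearest such zero gives the exact convergence rate of the reconstruction. Neither additional coordinates nor a different smooth lifting changes this rate (Theorem 3.3).

Second, zeros near the interval cannot be avoided. For every analytic family whose singular values $\sigma_k$ decay no faster than geometrically, asymptotically at least half of the ranks $r\le N$ have a zero within distance about $(\log N)/N$ (Theorem 3.4).

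Third, for every nondegenerate analytic family on a short interval, the rate at rank $r\ge1$ is asymptotic to $\Gamma_r\sigma_{r+2}/\sigma_{r+1}$, where $\Gamma_r$ is explicit and independent of the family (Theorem 3.7). Faster decay of the singular values thus gives a slower PPMD rate.

Fourth, for a class that includes point vortex flows, we determine the error $E_{r,n}$ jointly in $r$ and $n$ up to polynomial factors (Theorem 3.9). In particular,
$$
\max_{0\le r\le n}E_{r,n}=\exp\left[-\Big(\frac32+o(1)\Big)\Big(\frac{\pi\gamma^2n}{\sinh\gamma}\Big)^{1/3}\right].
$$

The closest earlier results are the conditional upper bounds of [13, 14]. We know of no previous exact rate for PPMD. The lower bounds of Buchfink, Glas and Haasdonk [6] concern the range of a polynomial decoder, and give no obstruction when the lifting is exact, as it is here.

Several ingredients have precedents. The role of the square root in arclength is familiar from Pythagorean hodographs [11]. Analytic continuation in arclength is studied in [18], and poor spectral resolution of arclength parametrizations of pinched curves is observed in [17]. The limit of the singular value decomposition on short intervals is known in several forms [1, 2, 4, 15]. The proof of Theorem 3.4 adapts the principle that polynomials without zeros near an interval satisfy an improved Bernstein inequality [9, 10].

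Section 2 sets up PPMD at the population level, and Section 3 contains the analysis. Section 4 treats the vortex example, and Section 5 states the conclusions and limitations.

## 2. Parametric probabilistic manifold decomposition

We use the population counterparts of the objects in [14], so there is no sampling error or graph error.

### 2.1. Trajectory space and parametric regularity

Let $X$ be a real Hilbert space, such as the continuous or discrete trajectory space of [14]. A fixed normalization matrix can be absorbed into its inner product. Holomorphic maps take values in the complexification of $X$.

Let $\mathcal D=[-1,1]$, and let $\rho$ be the uniform measure $d\mu/2$ or the Chebyshev measure $d\mu/(\pi\sqrt{1-\mu^2})$. Write $\|\cdot\|_\rho$ for the $L^2_\rho$ norm, $p_j$ for the orthonormal polynomials, and $\Pi_n$ for the orthogonal projection onto polynomials of degree at most $n$.

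The *depth* of $z=\cos\theta\in\mathbb C$ is $d(z)=|\operatorname{Im}\theta|$. The sets $\mathcal E_b=\{z:d(z)<b\}$ are the Bernstein ellipses. For $f$ analytic on $\mathcal D$, put
$$
b(f)=\sup\{b: f\text{ extends holomorphically to }\mathcal E_b\}.
$$
We use the following classical facts [21, 23].

- **(F1)** $|p_j(z)|\le\sqrt{2j+1}\,e^{jd(z)}$ and $|p_j'(z)|\le j^2\sqrt{2j+1}\,e^{jd(z)}$.
- **(F2)** If $f$ is holomorphic and bounded by $M$ on $\mathcal E_b$, its Chebyshev truncation of degree $n$ has uniform error at most $2Me^{-nb}/b$. For $f$ analytic on $\mathcal D$, the $n$th roots of $\|\int fp_n\,d\rho\|$, of $\|f-\Pi_nf\|_\rho$ and of $\|f-\Pi_nf\|_\infty$ all have upper limit $e^{-b(f)}$.
- **(F3)** The measures $p_n^2\,d\rho$ converge weakly to the Chebyshev measure.
- **(F4)** For $m\ge1$, the map $(p_m,\dots,p_{m+3})$ is an injective immersion of $\mathcal D$.

To check (F4), note that $p_m'$ and $p_{m+1}'$ are consecutive Gegenbauer polynomials and have no common zero. If the map took equal values at $\mu\ne\mu'$, the three-term recurrence would give $p_{m+1}(\mu)=p_{m+2}(\mu)=0$, which is impossible.

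### 2.2. Low-rank representation

Let $u:\mathcal D\to X$ be the centered solution map, so that $\int u\,d\rho=0$. We assume that $u$ is holomorphic and bounded on $\mathcal E_a$ for some $a>0$. The singular value decomposition of $Tf=\int fu\,d\rho$ gives
$$
u(\mu)=\sum_{k\ge1}\sigma_kv_k(\mu)e_k,\qquad \sigma_1\ge\sigma_2\ge\cdots .
$$
The $e_k$ are orthonormal in $X$. The $v_k$ are orthonormal in $L^2_\rho$, have mean zero, and are holomorphic on $\mathcal E_a$. Let $P_r$ be the orthogonal projection onto $e_1,\dots,e_r$. The residual and its squared speed are
$$
R_r=(I-P_r)u,\qquad Q_r(z)=\sum_{k>r}\sigma_k^2v_k'(z)^2 .
$$
The function $Q_r$ is holomorphic on $\mathcal E_a$, and $|Q_r|\le\|R_r'\|^2$ with equality on $\mathcal D$. Let
$$
\delta_r=\min\{d(z): z\in\mathcal E_a\text{ is a zero of odd order of }Q_r\},
$$
with $\delta_r=\infty$ if there is no such zero.

### 2.3. Residual manifold and spectral coordinates

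Call the rank $r$ *admissible* if $R_r$ is an injective immersion of $\mathcal D$. The residual manifold is then an analytic arc. Its length and normalized arclength are
$$
L_r=\int_{-1}^1\sqrt{Q_r},\qquad s(\mu)=\frac1{L_r}\int_{-1}^\mu\sqrt{Q_r}.
$$
The geodesic distance between two residuals is $L_r|s(\mu)-s(\mu')|$. Let $\nu$ be the image of $\rho$ under $s$, and write the bandwidth as $\varepsilon L_r$. The population Markov operator of [14] becomes
$$
(\mathcal Pf)(x)=\frac{\int_0^1f\,w_x\,d\nu}{\int_0^1w_x\,d\nu},\qquad w_x(y)=e^{(2xy-y^2)/\varepsilon^2}. \tag{2.1}
$$
The Gaussian kernel is strictly positive definite, so the eigenvalues satisfy $1=\vartheta_0>\vartheta_1\ge\vartheta_2\ge\dots>0$. Let $\psi_\ell$ be the eigenfunctions, orthonormal for the stationary measure. For fixed integers $q,t\ge1$, the spectral coordinates are
$$
\phi(\mu)=\big(\vartheta_\ell^t\,\psi_\ell(s(\mu))\big)_{\ell=1}^q .
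$$
By (2.1), each $\psi_\ell$ is meromorphic on $\mathbb C$ and has no real pole. Hence $b(\phi)>0$.

### 2.4. Parametric maps, lifting and reconstruction

We regress all coordinates by $\Pi_n$. This is the output of kernel ridge regression with kernel $(1+\mu\mu')^n$, unlimited exact data and vanishing ridge parameter.

A *lifting* is a map $K:\mathbb R^q\to X$ with locally Lipschitz derivative. It is *exact* if $K\circ\phi=R_r$. The PPMD error and its exponential rate are
$$
E_{r,n}=\|u-P_r\Pi_nu-K(\Pi_n\phi)\|_\rho,\qquad \beta_r=-\limsup_{n\to\infty}\frac1n\log E_{r,n}.
$$
If $K$ is not exact, then $E_{r,n}$ does not tend to zero. If it is exact, then $E_{r,n}\le\|u-\Pi_nu\|_\rho+C\|\phi-\Pi_n\phi\|_\rho$, and so
$$
\beta_r\ge\min\{b(u),b(\phi)\}>0. \tag{2.2}
$$
For comparison, direct regression of $u$ has rate $b(u)$.

## 3. Error analysis of PPMD

We first study the eigenfunctions as functions of arclength. We then relate $\beta_r$ to $\delta_r$ and locate the zeros of $Q_r$. The letters $c,C$ denote positive constants that may change from line to line.

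### 3.1. Population spectral coordinates

The monotonicity in the first lemma is classical in the theory of total positivity [16]. We need it with bounds that are independent of $\nu$.

**Lemma 3.1 (First eigenfunction).** *Every $\psi_\ell$ is holomorphic on $|\operatorname{Im}x|\le\varepsilon^2/4$. The function $\psi_1$ is strictly monotone on $[0,1]$. Its normalization*
$$
g=\frac{\psi_1-\psi_1(0)}{\psi_1(1)-\psi_1(0)}
$$
*satisfies $c\le|g'|\le C$ on $\mathcal U=\{-1\le\operatorname{Re}x\le2,\ |\operatorname{Im}x|\le\varepsilon^2/4\}$, with constants depending only on $\varepsilon$.*

*Proof.* In the strip, $|\arg w_x(y)|\le1/2$ for $0\le y\le1$, so the denominator in (2.1) does not vanish. Differentiation gives
$$
(\mathcal Pf)'(x)=\frac{\iint(y-y')(f(y)-f(y'))\,w_x(y)w_x(y')\,d\nu\,d\nu}{\varepsilon^2\big(\int w_x\,d\nu\big)^2}. \tag{3.1}
$$
For $f\in C^1[0,1]$ we have $(\mathcal Pf)'(x)=\int_0^1\mathsf k(x,\eta)f'(\eta)\,d\eta$, where $\mathsf k(x,\eta)=(\mathcal P1_{(\eta,1]})'(x)$. By (3.1), this kernel is continuous on $[0,1]^2$ and positive for $0<\eta<1$.

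Jentzsch's theorem [20] states that the spectral radius $\lambda$ of such a kernel is a positive simple eigenvalue with a positive eigenfunction. A primitive $f$ of that eigenfunction satisfies $\mathcal Pf=\lambda f+c_0$. If $\lambda=1$, integration against the stationary measure gives $c_0=0$, which would make $f$ constant. Thus $\lambda\neq1$, and $f+c_0/(\lambda-1)$ is an eigenfunction of $\mathcal P$. Conversely, each $\psi_\ell'$ with $\ell\ge1$ is an eigenfunction of $\mathsf k$ with eigenvalue $\vartheta_\ell$. Hence $\lambda=\vartheta_1$, and we may take $\psi_1$ increasing.

Now put $f=\psi_1$ in (3.1). The factor $(y-y')(f(y)-f(y'))$ is nonnegative. For $x\in\mathcal U$, the weights $|w_x|$ are bounded above and below in terms of $\varepsilon$, and $|\arg(w_x(y)w_x(y'))|\le1$. Therefore all values of $|\psi_1'|$ on $\mathcal U$ are comparable. Since $\int_0^1g'=1$, the bounds follow. ∎

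An exact lifting therefore always exists. Define it through the first coordinate by $K(\phi_1(\mu))=R_r(\mu)$, and extend it beyond the range of $\phi_1$ by its tangent lines. We call this the *canonical lifting*.

**Lemma 3.2 (Reflection symmetries).** *Let $F$ be a nonzero real linear combination of $\psi_1,\dots,\psi_q$. If $F(2x_0-x)\equiv F(x)$ for some $x_0\in\mathbb C$, then $x_0$ is real and $F$ is not a multiple of $\psi_1$.*

*Proof.* Write $F=\mathcal Pf$, where $f$ is another such combination. Let $j\ge1$ be the order of vanishing of $f-f(1)$ at $1$. Near $y=1$, the density of $\nu$ is $(1-y)^\alpha$ times a positive analytic function, with $\alpha\in\{0,-1/2\}$. Watson's lemma [19], applied to both integrals in (2.1), gives
$$
F(x)-f(1)=(A+o(1))x^{-j},\qquad A\ne0, \tag{3.2}
$$
as $x\to\infty$ in $|\arg x|\le\pi/4$. Similarly, $F(x)\to f(0)$ in the opposite sector. The symmetry thus forces $f(0)=f(1)$, which excludes multiples of $\psi_1$.

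Since $F$ is real on $\mathbb R$, it is also symmetric about $\bar x_0$. If $\tau=4|\operatorname{Im}x_0|>0$, composing the two reflections shows that $F$ has period $i\tau$. Then $F(n\tau+in\tau)=F(n\tau)$ for all $n$. This contradicts (3.2), because $|1+i|^{-j}\ne1$. ∎

### 3.2. The exact rate

**Theorem 3.3 (Rate of PPMD).** *Let $r$ be admissible with $\delta_r<\infty$, and let $z_0$ be a zero of odd order of $Q_r$ of depth $\delta_r$. Then $s$ extends holomorphically to $\mathcal E_{\delta_r}$ and continuously to its closure.*

*(i) For every bandwidth and every $q$, we have $b(\phi)\le\delta_r$. If $q=1$, every exact lifting has $\beta_r=b(\phi)$.*

*(ii) Suppose that*
$$
|\operatorname{Im}s|\le\varepsilon^2/4\ \text{ on }\mathcal E_{\delta_r},\qquad 0\le\operatorname{Re}s(z_0)\le1. \tag{3.3}
$$
*Then $\beta_r=\delta_r$ for every $q$ and every exact lifting.*

*Proof.* Write $\delta=\delta_r$. All zeros of $Q_r$ in the convex set $\mathcal E_\delta$ have even order. Hence $\sqrt{Q_r}$ is holomorphic and bounded there, which gives the extension of $s$.

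Put $x_0=s(z_0)$. In the local variable $z=z_0+\zeta^2$ we have $s=x_0+\chi(\zeta)$, where $\chi$ is holomorphic, odd and nonconstant. Suppose $F$ is meromorphic on $\mathbb C$ and $F\circ s$ continues holomorphically across $z_0$. Then $F(x_0+\chi(\zeta))$ is even in $\zeta$. Thus
$$
b(F\circ s)>\delta\quad\Longrightarrow\quad F(2x_0-x)\equiv F(x). \tag{3.4}
$$
Lemma 3.2 with $F=\psi_1$ now gives $b(\phi)\le\delta$. Since $\delta<b(u)$, (2.2) gives $\beta_r\ge b(\phi)$.

For the reverse inequalities, set $\widetilde K=(I-P_r)K$, which is also exact, and
$$
\Delta_n=\widetilde K(\Pi_n\phi)-R_r,\qquad A(\mu)=D\widetilde K(\phi(\mu)).
$$
Then $E_{r,n}\ge\|\Delta_n\|_\rho$, the vector $A\phi'=R_r'$ never vanishes, and
$$
\Delta_n=A(\Pi_n\phi-\phi)+O(|\Pi_n\phi-\phi|^2). \tag{3.5}
$$
If $q=1$, this yields $\|\Delta_n\|_\rho\ge c\|\Pi_n\phi-\phi\|_\rho$ for large $n$, which proves (i).

Assume (3.3). Lemma 3.1 gives $b(\phi)=\delta$. Let $c_n=\int\phi p_n\,d\rho\in\mathbb R^q$. By (3.5) and (F2),
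$$
\Delta_n-\Delta_{n-1}=p_nAc_n+O(e^{-3\delta n/2})
$$
uniformly on $\mathcal D$.

Let $W\ne\{0\}$ be the orthogonal complement of $\bigcap_\mu\ker A(\mu)$, with orthogonal projection $P_W$. By (F3), the matrices $\int p_n^2A^*A\,d\rho$ converge to a matrix that is positive definite on $W$. Since $A=AP_W$, we get $\|p_nAc_n\|_\rho\ge c|P_Wc_n|$ for large $n$.

If $\beta_r>\delta$, it follows that $|P_Wc_n|=O(e^{-\delta'n})$ for some $\delta'>\delta$. For each nonzero $w\in W$, write $w\cdot\phi=F_w\circ s$. Then $b(F_w\circ s)>\delta$, so $F_w$ is symmetric about $x_0$ by (3.4). Lemma 3.2 and (3.3) imply $x_0\in[0,1]$, and the symmetry gives $F_w'(x_0)=0$.

At the real parameter $\mu_0=s^{-1}(x_0)$ we therefore have $\phi'(\mu_0)\perp W$. Thus $R_r'(\mu_0)=A(\mu_0)\phi'(\mu_0)=0$, contrary to admissibility. ∎

The source condition of [14] places $\phi$ in the reproducing kernel Hilbert space of the parameter kernel. For Gaussian and polynomial kernels this space consists of entire functions. By part (i), the condition fails for these kernels whenever $\delta_r<\infty$.

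### 3.3. Zeros of the residual speed for arbitrary analytic families

**Theorem 3.4 (Zeros approach the parameter interval).** *Let $\sigma_N>0$, $H=2+\log(\sigma_1/\sigma_N)$ and $0<\delta\le a/2$. Let $M$ be the number of $k\in\{1,\dots,N\}$ for which neither $Q_{k-1}$ nor $Q_k$ vanishes in $\mathcal E_\delta$. Then*
$$
M\le C\sqrt{\frac{H\log H}{\delta}}, \tag{3.6}
$$
*where $C$ depends only on $u$, $\rho$ and $a$.*

*In particular, suppose that $\log(1/\sigma_k)=O(k)$, and let $\omega_N\to\infty$. Then for at least $(1/2-o(1))N$ of the ranks $r\le N$, the function $Q_r$ has a zero of depth less than $\omega_N(\log N)/N$.*

*Proof.* By (F2), $\|Tp_j\|\le Ce^{-aj}$ and $\sigma_k\le Ce^{-ak}$. Hence $M\le N\le CH$, and we may assume $\delta\ge(\log H)/H$ and $M\ge2$.

Let $k\le N$. The coefficient of $p_j$ in $R_{k-1}$ is $(I-P_{k-1})Tp_j$, whose norm is at most $\min\{\sigma_k,Ce^{-aj}\}$. Split the differentiated series at $J=\lceil4H/a\rceil$. Using (F1) and $e^{-H}\le C\sigma_k$, we obtain
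$$
\|R_k'(z)\|\le\|R_{k-1}'(z)\|\le\Lambda e^{Jd(z)},\qquad \Lambda=CH^4\sigma_k,\qquad d(z)\le a/2. \tag{3.7}
$$

Suppose $k$ is counted by $M$, and let $Q$ be $Q_{k-1}$ or $Q_k$. The function
$$
G(\theta)=2J\delta-\log\big(|Q(\cos\theta)|/\Lambda^2\big)
$$
is harmonic on $|\operatorname{Im}\theta|<\delta$ and satisfies $G(\bar\theta)=G(\theta)$. By (3.7), it is nonnegative in this strip and at least $2J\delta$ on $\mathbb R$.

Apply the Poisson representation in the disc of radius $\delta$ about a real point $x$, and average the values at $x\pm iy$. For $|\zeta|=\delta$, the inequality between arithmetic and harmonic means gives
$$
\frac12\left(\frac{\delta^2-y^2}{|\zeta-iy|^2}+\frac{\delta^2-y^2}{|\zeta+iy|^2}\right)\ge\frac{\delta^2-y^2}{\delta^2+y^2}.
$$
Hence $G(x+iy)\ge2J\delta(\delta^2-y^2)/(\delta^2+y^2)$, and so
$$
|Q(z)|\le\Lambda^2e^{4Jy^2/\delta}\qquad\text{for } d(z)\le y<\delta .
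$$
The exponent is now quadratic in $y$, whereas it was linear in (3.7).

Since $\sigma_k^2v_k'^2=Q_{k-1}-Q_k$ and $v_k$ vanishes somewhere on $\mathcal D$, we obtain $|v_k|\le CH^4e^{2Jy^2/\delta}$ on $\mathcal E_y$. Choose $y=\frac12\sqrt{\delta(\log H)/H}$, which lies between $(\log H)/(2H)$ and $\delta/2$. Then (F2) gives
$$
\|v_k-\Pi_nv_k\|_\rho\le H^Ce^{-ny}.
$$
Take $n=M-2$. The projection $\Pi_n$ has rank $M-1$, so the squared errors of the $M$ orthonormal functions $v_k$ sum to at least $1$. Thus $(M-2)y\le C\log H$, which proves (3.6).

For the last assertion, take $\delta=\min\{a/2,\omega_N(\log N)/N\}$. Then $M=o(N)$, and each rank belongs to at most two of the pairs $(k-1,k)$. ∎

**Remark 3.5.** The fraction $1/2$ is optimal. For uniform $\rho$ and the travelling wave $u=\sum_ke^{-k}(\cos(\pi k\mu)e_{2k-1}+\sin(\pi k\mu)e_{2k})$, every $Q_{2j}$ is a positive constant.

Theorem 3.3 requires a zero of odd order, and this is generic in the following sense. Assume that the $\sigma_k$ are distinct and that, for each $r$, the functions $v_k'$ with $k>r$ have no common zero. Multiply the $\sigma_k$ by independent, continuously distributed factors close enough to $1$ to preserve their order. Then almost surely all zeros of all $Q_r$ are simple.

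Indeed, $Q_r$ is almost surely nonzero at the countably many zeros of $v_{r+1}'$. A multiple zero elsewhere would make $-\sigma_{r+1}^2$ one of the countably many critical values of $Q_{r+1}/v_{r+1}'^2$, and this function is independent of $\sigma_{r+1}$.

### 3.4. Short parameter intervals

Fix $r\ge1$, $q$ and $\varepsilon$. Let $U$ be an $X$-valued map that is analytic near $\lambda_0\in\mathbb R$, and let $u$ be the centered version of $\mu\mapsto U(\lambda_0+h\mu)$. We assume that
$$
U'(\lambda_0),\dots,U^{(r+4)}(\lambda_0)\ \text{ are linearly independent.} \tag{3.8}
$$
If $U$ is analytic on an interval and its range lies in no affine space of dimension $r+3$, then (3.8) holds for all $\lambda_0$ outside a discrete set. This follows from the Wronskian criterion for analytic functions.

The next lemma is a form of the known local limit [2, 4, 15]. We include a proof because we need convergence in the complex plane.

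**Lemma 3.6 (Local POD).** *As $h\to0$, for $k\le r+4$ and a suitable choice of signs,*
$$
\sigma_k\asymp h^k,\qquad v_k=p_k+O(h),\qquad R_{r+2}=O(h^{r+3}),
$$
*uniformly on compact subsets of $\mathbb C$.*

*Proof.* Taylor expansion gives $Tp_0=0$ and $Tp_j=h^jb_j$ for $j\ge1$. Here $\|b_j\|\le C^j$, and $b_j$ tends to a nonzero multiple of $U^{(j)}(\lambda_0)$. Truncation after $p_{k-1}$ gives $\sigma_k\le Ch^k$. Restriction to the span of $p_1,\dots,p_k$, together with (3.8), gives $\sigma_k\ge ch^k$.

Write $v_k=\sum_jv_{kj}p_j$. For $j>k$, the identity $\sigma_kv_{kj}=\langle Tp_j,e_k\rangle$ gives $|v_{kj}|\le C^jh^{j-k}$. The identity $Tv_k=\sigma_ke_k$ gives $\sum_{1\le j<k}v_{kj}h^jb_j=O(h^k)$, so $v_{kj}=O(h^{k-j})$ for $j<k$. Normalization then gives $|v_{kk}|=1+O(h^2)$.

Finally, the coefficients of $R_{r+2}$ have norm at most $\min\{\sigma_{r+3},(Ch)^j\}$. Summation using (F1) proves the claims. ∎

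With $m=r+1$, define
$$
\Gamma_r=\min_{\xi:\ p_m'(\xi)=0}\ \frac{|p_{m+1}'(\xi)|}{|p_m''(\xi)|\sqrt{1-\xi^2}}>0.
$$
The differential equations and recurrences of the $p_j$ give
$$
\Gamma_r=\frac{(m+1)\sin(\pi/m)}{m^2}\quad\text{(Chebyshev)},\qquad
\Gamma_r=\sqrt{\frac{2m+3}{2m+1}}\,\frac{\sqrt{1-\xi_{\max}^2}}{m}\quad\text{(uniform)},
$$
where $\xi_{\max}$ is the largest zero of $p_m'$.

**Theorem 3.7 (Rate on short intervals).** *Assume (3.8). For all small $h$, the ranks $0$ and $r$ are admissible, and every exact lifting satisfies*
$$
\beta_r=\delta_r=(\Gamma_r+o(1))\frac{\sigma_{r+2}}{\sigma_{r+1}}\asymp h .
$$
*In contrast, $\beta_0\ge\operatorname{arsinh}(\varepsilon^2/2)-o(1)$ and $b(u)\ge\log(1/h)-O(1)$.*

*Proof.* Admissibility follows from Lemma 3.6 and (F4), since injective immersions of $\mathcal D$ form an open set in $C^1$. The bound on $b(u)$ holds because $u$ is holomorphic on a disc of radius $c/h$. In particular, we may take $a=1$.

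Put $\kappa=\sigma_{m+1}/\sigma_m\asymp h$. By Lemma 3.6, on compact sets,
$$
Q_r/\sigma_m^2=v_m'^2+\kappa^2\big(p_{m+1}'^2+O(h)\big).
$$
The zeros $\xi$ of $p_m'$ are simple and lie in $(-1,1)$. By Hurwitz's theorem, $Q_r$ has exactly two zeros near each $\xi$ and no others in $\mathcal E_1$.

Near $\xi$, the function $v_m'$ has one simple real zero $\xi_h$. Locally uniformly in $w\in\mathbb C$,
$$
\frac{Q_r(\xi_h+\kappa w)}{\sigma_m^2\kappa^2}\longrightarrow p_m''(\xi)^2w^2+p_{m+1}'(\xi)^2 .
$$
The two zeros are therefore simple and equal to $\xi_h\pm i\kappa|p_{m+1}'(\xi)/p_m''(\xi)|+o(\kappa)$. Since $d(z)\sim|\operatorname{Im}z|/\sqrt{1-\xi^2}$ as $z\to\xi$, the formula for $\delta_r$ follows.

Next we check (3.3). Since $L_r/\sigma_m\to\int_{-1}^1|p_m'|$, the derivative $s'$ is uniformly bounded on $\mathcal E_{\delta_r}$. Every point of this ellipse is within $O(h)$ of $\mathcal D$, so $\operatorname{Im}s=O(h)$. If $z_0$ lies near $\xi$, then
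$$
s(z_0)=\frac{\int_{-1}^\xi|p_m'|}{\int_{-1}^1|p_m'|}+o(1),
$$
and this ratio lies in $(0,1)$. Theorem 3.3(ii) gives $\beta_r=\delta_r$.

At rank $0$, the function $Q_0/\sigma_1^2$ tends to a positive constant on compact sets, so $s(z)\to(1+z)/2$. If $\sinh b<\varepsilon^2/2$, then for small $h$ the function $s$ maps $\mathcal E_b$ into the strip of Lemma 3.1. Hence $b(\phi)\ge b$, and (2.2) completes the proof. ∎

**Remark 3.8.** The Sobolev norms in the spline bound of [14] also deteriorate. At rank $r\ge1$, the normalized coordinate $g\circ s$ has $H^3$ norm tending to infinity as $h\to0$. Otherwise Lemma 3.1 would bound $s$ in $H^3$ along a subsequence. Its limit would then be $C^2$, although the derivative of that limit is a multiple of $|p_m'|$.

### 3.5. Joint dependence on the rank and the degree

We now fix the interval and let the rank grow. Let $\rho$ be the Chebyshev measure, and assume that
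$$
u=\sum_{k\ge1}\sigma_kp_ke_k,\qquad \sigma_1>\sigma_2>\cdots,\qquad \frac{\sigma_{k+1}}{\sigma_k}\to e^{-\gamma},\quad 0<\gamma<\infty, \tag{3.9}
$$
with orthonormal $e_k$. Any $a<\gamma$ may be used in Section 2.2. Every rank is admissible by (F4). Fix $\varepsilon$ and put $B=\pi/(2\sinh\gamma)$.

**Theorem 3.9 (Two-sided PPMD error).** *Under (3.9), there are $r_0$ and $C$ with the following properties.*

*(i) For $r\ge r_0$, every $q$ and every exact lifting, $\beta_r=\delta_r$. Moreover, $\delta_r=(B+o(1))/r^2$.*

*(ii) For the canonical lifting and all $n\ge r\ge r_0$,*
$$
n^{-C}\sigma_{r+1}e^{-n\delta_r}\le E_{r,n}\le n^{C}\sigma_{r+1}e^{-n\delta_r}.
$$

*Proof.* Throughout, $m=r+1$ is large, and constants are independent of $r$ and $n$.

*Step 1: the speed.* Put $Z^2=\sum_{k\ge m}k^2\sigma_k^2$ and $\alpha_j=(m+j)^2\sigma_{m+j}^2/Z^2$ for $j\ge0$. Then
$$
Z\asymp m\sigma_m,\qquad \alpha_j\le Ce^{-\gamma j},\qquad \alpha_j\to\alpha_j^\infty=(1-e^{-2\gamma})e^{-2\gamma j}.
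$$
Since $p_k(\cos\theta)=\sqrt2\cos k\theta$, we have
$$
Q_r(\cos\theta)\sin^2\theta=2Z^2S(\theta),\qquad S(\theta)=\sum_{j\ge0}\alpha_j\sin^2((m+j)\theta).
$$
For real $x$, the inequality $|\sin x|\le|\sin mx|+|\sin((m+1)x)|$ gives
$$
c(\sin^2x+\sin^2mx)\le S(x)\le1. \tag{3.10}
$$
Consequently $L_r\asymp m\sigma_m$, and $s'\ge c$ on $\mathcal D$.

*Step 2: the zeros.* The function $S$ is even and $\pi$-periodic. Let $\theta=x+iy$ be a zero with $0\le x\le\pi/2$ and $|y|\le7B/(4m^2)$. The vector
$$
V(\theta)=\big(\sqrt{\alpha_j}\sin((m+j)\theta)\big)_{j\ge0}\in\ell^2
$$
satisfies $\|V(\theta)-V(x)\|\le Cm|y|\le C/m$. Since $S(\theta)=0$ implies $\|\operatorname{Re}V(\theta)\|=\|\operatorname{Im}V(\theta)\|$, we get $\|V(x)\|\le C/m$.

By (3.10), $x\le C/m$ and $|\sin mx|\le C/m$. Hence $\theta=\pi l/m+w/m^2$, where the integer $l\ge0$ and the complex number $w$ are bounded.

The geometric distribution $(\alpha_j^\infty)$ has variance $1/(4\sinh^2\gamma)$. Denote its mean by $\bar\jmath$. For fixed $l$, dominated convergence gives, locally uniformly in $w$,
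$$
m^2S\Big(\frac{\pi l}m+\frac w{m^2}\Big)\longrightarrow\sum_j\alpha_j^\infty(w+\pi lj)^2=(w+\pi l\bar\jmath)^2+l^2B^2. \tag{3.11}
$$
For $l=0$, the double zero of the limit is accounted for by the double zero of $S$ at $0$. For $l\ge2$, the zeros of the limit have $|\operatorname{Im}w|\ge2B$.

By Hurwitz's theorem, the only zeros of $Q_r(\cos\theta)$ in $|\operatorname{Im}\theta|\le7B/(4m^2)$ are therefore simple zeros at $\pm x_*\pm i\delta+\pi\mathbb Z$, where
$$
x_*=\pi/m+O(m^{-2}),\qquad \delta=\delta_r=(B+o(1))/m^2 .
$$
Put $\theta_*=x_*+i\delta$. Dividing (3.11) with $l=1$ by the two linear factors also gives, uniformly for $|\theta-\theta_*|\le\delta$,
$$
S(\theta)=(1+o(1))\,m^2(\theta-\theta_*)(\theta-\bar\theta_*). \tag{3.12}
$$

Let $\Omega$ be the strip $0\le\operatorname{Im}\theta\le3\delta/2$, cut vertically upwards from these zeros. There are four cuts in each period $2\pi$. The function $s(\cos\theta)$ continues holomorphically to $\Omega$. The square of its derivative is $2Z^2S/L_r^2$, which is uniformly bounded there. Its value at $x+iy$ thus differs from $s(\cos x)$ by $O(m^{-2})$.

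By (3.10), $1-s(\cos x_*)\asymp1/m$. Hence (3.3) holds with $z_0=\cos\theta_*$, and (i) follows.

*Step 3: the coordinate error.* The projection $\Pi_n$ commutes with affine changes of the coordinate. We may therefore replace $\phi_1$ by $f(\theta)=g(s(\cos\theta))$, on which $\Pi_n$ acts as Fourier truncation. Put $e=\Pi_nf-f$. By Lemma 3.1, $f$ and $f'$ are uniformly bounded on $\Omega$. By reflection and (F2),
$$
\|e\|_\infty\le Cm^2e^{-n\delta}. \tag{3.13}
$$

For the lower bound we isolate one branch point. Let $J=\lceil\Lambda m^2\log n\rceil$, with a constant $\Lambda$ fixed below, and let $k=n+J+1$. Define
$$
G(\theta)=\cos^{2J}\Big(\frac{\theta-x_*}2\Big)e^{ik\theta},\qquad I=\int_0^{2\pi}f'G\,d\theta .
$$
The frequencies of $G$ exceed $n$, and $|G'|\le2k$ on $\mathbb R$. Integration by parts gives $|I|\le Ck\|e\|_\rho$.

Move the contour to the upper boundary of $\Omega$, including both sides of each cut. For $\theta=x+iy$,
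$$
\Big|\cos\frac{\theta-x_*}2\Big|^2=\cos^2\frac{x-x_*}2+\sinh^2\frac y2 .
$$
On the top line this gives $|G|\le(1+\delta^2)^Je^{-3k\delta/2}\le e^{-k\delta-J\delta/4}$. The three cuts that do not start at $\theta_*$ are at horizontal distance at least $2x_*$ from it, modulo $2\pi$. On them, $|G|\le e^{-k\delta-cJ/m^2}$. These parts contribute at most $Cn^{-c\Lambda}e^{-k\delta}$ to $I$.

On the remaining cut, write $\theta=\theta_*+i\tau$ with $0<\tau<\delta/2$. The two boundary values of $\frac{d}{d\theta}s(\cos\theta)$ are opposite. On both sides, $g'(s(\cos\theta))=(1+o(1))g'(s(\cos x_*))$, by Lemma 3.1 and Cauchy's estimate. By (3.12), the jump of $f'$ is therefore
$$
(1+o(1))\,A_r\,m\sqrt{\tau(2\delta+\tau)},
$$
where $A_r$ is independent of $\tau$ and $|A_r|\asymp1$.

On this cut, $G=e^{ikx_*}\cosh^{2J}((\delta+\tau)/2)\,e^{-k(\delta+\tau)}$ has constant argument. Since $m\sqrt\delta\asymp1$ and $k\delta\ge2$, the contribution of the cut has modulus at least
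$$
ce^{-k\delta}\int_0^{\delta/2}\sqrt\tau\,e^{-k\tau}\,d\tau\ge ck^{-3/2}e^{-k\delta}.
$$
Fix $\Lambda$ so that the other parts contribute at most $Cn^{-5}e^{-k\delta}$. For large $r$ and $n\ge r$ we have $k\le n^3$, so this cut dominates. Since $(J+1)\delta\le C\log n$, we conclude that
$$
\|e\|_\rho\ge n^{-C}e^{-n\delta}. \tag{3.14}
$$

*Step 4: the reconstruction error.* For $n\ge r$ the linear part is reproduced exactly, so $E_{r,n}=\|K(f+e)-K(f)\|_\rho$.

The derivative $K'(g(x))$ is $L_r/g'(x)$ times the unit tangent of the residual. Hence $\|K'\|\asymp L_r$ on $\mathbb R$, and the upper bound follows from (3.13).

Markov's inequality gives $\|R_r''\|\le Cm^4\sigma_m$ on $\mathcal D$. Also $\|R_r'\|=L_rs'$ and $s'\ge c$. The unit tangent therefore has derivative $O(m^3)$ with respect to $s$, and $K'$ has Lipschitz constant at most $CL_rm^3$. With $\eta=c\,m^{-3}$ for a small constant $c$, it follows that
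$$
\|K(f+e)-K(f)\|\ge cL_r|e|\qquad\text{wherever }|e|\le\eta .
$$
If $\|e\|_\infty\le\eta$, the lower bound follows from (3.14).

Otherwise $|e|$ takes all values between $0$ and $\eta$, since $e$ is continuous with mean zero. Boundedness of $f'$ gives $|e'|\le Cn$. So $\eta/2\le|e|\le\eta$ on a $\theta$-interval of length at least $c\eta/n$, and $E_{r,n}\ge L_rn^{-C}$. This proves (ii). ∎

**Corollary 3.10 (Worst rank).** *Assume (3.9) and use the canonical lifting. Then, uniformly in $n\ge r$ as $r\to\infty$,*
$$
\log\frac1{E_{r,n}}=(1+o(1))\Big(\gamma r+\frac{\pi n}{2r^2\sinh\gamma}\Big). \tag{3.15}
$$
*Convergence in $n$ is geometric for each fixed rank and for $r=n$. It is subgeometric whenever $r\to\infty$ and $r=o(n)$. Moreover,*
$$
\max_{0\le r\le n}E_{r,n}=\exp\left[-\Big(\frac32+o(1)\Big)\Big(\frac{\pi\gamma^2n}{\sinh\gamma}\Big)^{1/3}\right],
$$
*and every maximizing rank is asymptotic to $r_n=(\pi n/(\gamma\sinh\gamma))^{1/3}$.*

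*Proof.* We have $\log(1/\sigma_{r+1})\sim\gamma r$. Also $r+n/r^2\ge n^{1/3}$, so the factors $n^{\pm C}$ in Theorem 3.9 are negligible. This proves (3.15).

Each fixed rank converges geometrically by (2.2), so finitely many ranks do not affect the maximum. With $r=xr_n$, the bracket in (3.15) equals $\gamma r_n(x+\frac12x^{-2})$. It has the unique minimum $\frac32\gamma r_n$ at $x=1$, and the remaining statements follow. ∎

**Remark 3.11 (A remedy).** The loss disappears if the spectral coordinates are computed before the linear modes are removed. Let $\phi^{(0)}$ and $K_0$ be the coordinates and an exact lifting at rank $0$. The reconstruction
$$
P_r\Pi_nu+(I-P_r)K_0(\Pi_n\phi^{(0)})
$$
has the same latent dimension as PPMD. Its error is at most $\|u-\Pi_nu\|_\rho+E_{0,n}$, which decays geometrically and does not depend on $r$. This is close in spirit to predicting the residual from the leading POD coefficients [1, 3].

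## 4. Flow induced by a point vortex

Identify the plane with $\mathbb C$ and place a point vortex at $\mu\in[-1,1]$. Observe its velocity $\nabla^\perp\log|z-\mu|$ outside the ellipse $\mathcal E_\gamma$. In that region the field is a steady solution of the incompressible Navier–Stokes equations for every viscosity. Let $X$ be the space of square integrable vector fields there, and let $\rho$ be the Chebyshev measure.

With $z=(\zeta+\zeta^{-1})/2$ and $|\zeta|>e^\gamma$,
$$
\log|z-\mu|=\log|\zeta/2|-\sum_{k\ge1}\frac{\sqrt2}{k}\,p_k(\mu)\operatorname{Re}\zeta^{-k}.
$$
Centering removes the first term. By conformal invariance of the Dirichlet integral, the fields $\nabla^\perp\operatorname{Re}\zeta^{-k}$ are orthogonal in $X$, with squared norms $\pi ke^{-2\gamma k}$. Hence (3.9) holds with
$$
\sigma_k=\sqrt{2\pi/k}\;e^{-\gamma k}.
$$
The table evaluates the asymptotic formulas for $\gamma=1$. Its entries are not simulation results.

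| Reconstruction | Leading term of $\log(1/\text{error})$ |
|---|---|
| Direct regression $\Pi_nu$ | $n$ |
| PPMD, $r\sim n^\alpha$ with $0<\alpha<1/3$ | $1.34\,n^{1-2\alpha}$ |
| PPMD, worst rank $r\approx1.39\,n^{1/3}$ | $2.08\,n^{1/3}$ |
| PPMD, $r\sim n^\alpha$ with $1/3<\alpha<1$ | $n^\alpha$ |
| PPMD, $r=n$ | $n$ |

## 5. Conclusions

Removing POD modes shrinks the residual, but it also brings complex zeros of the residual speed close to the parameter interval. Geodesic spectral coordinates are singular at the nearest zero of odd order. On short intervals this gives the rate $\Gamma_r\sigma_{r+2}/\sigma_{r+1}$ for every nondegenerate analytic family and every exact lifting. On a fixed interval, for the class (3.9), it makes intermediate ranks converge more slowly than both extreme choices.

The results concern one parameter, population objects and polynomial regression. They offer a mechanism for the dominant coordinate error reported in [14], but prove nothing about that finite-sample extrapolation experiment. For arbitrary families on a fixed interval, Theorem 3.4 limits the rate only when the rank is admissible and the zero has odd order. It remains open whether the $r^{-2}$ law extends to general coefficient functions, and what replaces it for several parameters.
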